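# Fictitious play and payoff-based learning on networks of unbounded size

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence of fictitious-play-like processes is studied player by player, in pairwise potential and zero-sum games with bounded payoffs on a connected, possibly infinite graph of bounded degree. With exact best responses and unrestricted tie-breaking, convergence can fail in both classes on every infinite graph. For the continuous-time smooth best response dynamics, two sharp thresholds are found. Every player approaches equilibrium in time average, for all potential games, temperatures and smoothing functions, if and only if simple random walk on the graph is recurrent. This therefore holds on $\mathbb Z^2$ and fails on $\mathbb Z^3$. Zero-sum games have a critical temperature, given by an isoperimetric formula, above which the logit dynamics always converge and below which they need not. On a vertex-transitive graph it is zero exactly when growth is subexponential. Finally, a payoff-based actor–critic process with sufficiently slowly vanishing smoothing is shown to drive each player's regret to zero almost surely in zero-sum games on graphs of critical temperature zero, and to do so in time average in potential games on recurrent graphs.

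*JEL classification:* C72; C73; D83; D85

*Keywords:* Fictitious play; Smooth best response; Network game; Recurrence; Actor–critic process

## 1. Introduction

Leslie and Collins (2006) showed that classical fictitious play, weakened fictitious play, stochastic fictitious play with vanishing smoothing, and a payoff-based actor–critic process all belong to one class, whose members converge in finite potential games and two-player zero-sum games. Their aim was to explain how equilibrium can be reached by players who know nothing of the game.

Such players do not know how large the game is either. Each deals with a few others, who deal with others in turn, and the chain may be arbitrarily long. The standard proofs use a Lyapunov function summed over the whole population, and the guarantee they give to any one individual deteriorates as the population grows. We ask when an individual has a guarantee that is independent of the size of the population. We work on a possibly infinite graph $G$ of bounded degree, with bounded pairwise payoffs, so that the games on all finite subgraphs are treated at once.

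The answer depends on the geometry of $G$, and it separates processes and classes of games that behave alike in finite populations.

* **Exact best responses.** On every infinite graph, fictitious play with suitable tie-breaking leaves some player with persistent regret, both in a potential game and in a zero-sum game (Proposition 4).
* **Potential games.** Under the smooth best response dynamics, every player approaches equilibrium in time average if $G$ is recurrent. On every transient graph there are a smoothing function and a potential game in which all players can cycle for ever (Theorem 5).
* **Zero-sum games.** There is a critical temperature $\kappa(G)$. Above it the smooth best response dynamics converge, uniformly over games (Theorem 8). Below it the logit dynamics can fail to converge, and no local rule locates the logit equilibrium in a time independent of the population size (Corollary 9). The critical temperature is $D-2$ on the $D$-regular tree. On a vertex-transitive graph it vanishes if and only if growth is subexponential (Proposition 10).

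On the favourable side of these thresholds, players who observe only their own rewards can learn to best respond to one another, in the limit for zero-sum games and in time average for potential games (Theorem 13).

For finite games, the Lyapunov functions that we localise are those of Hofbauer and Hopkins (2005); see also Hofbauer and Sandholm (2002). Ewerhart and Valkanova (2020) and Leonardos et al. (2021) prove convergence in finite zero-sum networks. Hussain et al. (2024) give stability conditions that can be independent of the number of players, but these require sufficiently high exploration. Recent descendants of the actor–critic process (Chen et al., 2023; Donmez et al., 2026) concern a fixed finite set of players.

The closest work on infinite systems lies outside game theory. Holley and Stroock (1977) for stochastic Ising models, and Gallay and Slijepčević (2001) for gradient partial differential equations, showed that in dimensions one and two energy cannot arrive from infinity fast enough to sustain dissipation. The latter authors also show that their conclusions can fail in higher dimensions. Our proof for recurrent graphs adapts this idea. Exponential weights and growth conditions appear in the study of majority dynamics (Moran, 1995; Ginosar and Holzman, 2000) and contagion (Morris, 2000). To our knowledge, the construction on every transient graph, the critical temperature, and the resulting guarantees for payoff-based learning are new.

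The negative parts of Theorems 5 and 8 concern the continuous-time dynamics at a fixed temperature, and we do not claim that the cycles constructed are stable. The cycle in Theorem 5 uses a specially chosen smoothing function. We do not determine whether recurrence is also necessary when only logit smoothing is allowed.

Section 2 sets out the model, and Section 3 treats exact best responses. Potential games are analysed in Section 4 and zero-sum games in Section 5. Section 6 passes to discrete time and payoff-based learning.

## 2. Preliminaries

The players are the vertices of a connected graph $G=(V,E)$, finite or countable, with degrees at most $D$. We write $i\sim j$ for neighbours, and $\ell(i)$ for the distance of $i$ from a reference player $o$. For finite $B\subset V$, let $\partial B$ be the set of pairs $(i,j)$ with $i\in B$, $j\notin B$ and $i\sim j$.

Player $i$ has a finite action set and mixed strategy simplex $\Delta^i$. The set $X=\prod_i\Delta^i$ is compact in the product topology. The norm $\|\cdot\|$ is either the $\ell^1$ norm for all players or the Euclidean norm for all players.

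**Definition 1.** A *game on $G$* assigns to the actions of Player $i$ the vector of expected rewards
$$u^i(x)=h^i+\sum_{j\sim i}A^{ij}x^j,$$
where the entries of $h^i$ lie in $[-1,1]$ and $|\xi\cdot A^{ij}\eta|\le\|\xi\|\|\eta\|$ for all $\xi,\eta$. It is a *potential game* if $A^{ji}=(A^{ij})^{\top}$ on every edge, and a *zero-sum game* if $A^{ji}=-(A^{ij})^{\top}$ on every edge.

In the zero-sum case the term $h^i$ can be charged to a neighbour without affecting incentives. A game on a subgraph is a game on $G$ in which some matrices vanish. The *regret* of Player $i$ is
$$R_i(x)=\max_a u^i_a(x)-x^i\cdot u^i(x),$$
and $x$ is a Nash equilibrium when all regrets vanish.

A *smoothing function* is a continuous function $v^i$ on $\Delta^i$ that is smooth in the interior, has slope tending to infinity at the boundary, and satisfies $\xi\cdot\nabla^2v^i\,\xi\le-\|\xi\|^2$ for tangent vectors $\xi$. These are the perturbations of Fudenberg and Levine (1998), with the curvature normalised. The smooth best response at temperature $\tau>0$ is
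$$\beta^i_\tau(u)=\operatorname*{argmax}_{y\in\Delta^i}\{y\cdot u+\tau v^i(y)\}.$$
By the *logit case* we mean that each $v^i$ is the entropy and the norm is $\ell^1$. The bound on $A^{ij}$ then says that its entries lie in $[-1,1]$.

We fix a bound on the number of actions and a bound $\bar v$ on $\max v^i-\min v^i$. The word *uniformly* means uniformly over all games of the class considered, smoothing functions and initial conditions that respect these bounds.

The first-order conditions give
$$\tau\|\beta^i_\tau(u)-\beta^i_\tau(u')\|^2\le(\beta^i_\tau(u)-\beta^i_\tau(u'))\cdot(u-u'),\tag{1}$$
so that $\|\beta^i_\tau(u^i(x))-\beta^i_\tau(u^i(y))\|\le\tau^{-1}\sum_{j\sim i}\|x^j-y^j\|$. The *smooth best response dynamics*
$$\dot x^i=\beta^i_\tau(u^i(x))-x^i,\qquad i\in V,\tag{2}$$
are therefore Lipschitz for the supremum and $\ell^2$ distances between profiles, and for the distance $\sup_i2^{-\ell(i)}\|x^i-y^i\|$. Solutions exist, are unique, and depend continuously on $x(0)$ in the product topology.

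We measure the disequilibrium of Player $i$ by
$$d_i(x)=\|\beta^i_\tau(u^i(x))-x^i\|\le2,$$
and call $x$ a *$\tau$-equilibrium* if all $d_i(x)$ vanish. Comparing the smooth best response with a pure best response shows that
$$R_i(x)\le\tau\bar v+Cd_i(x),\tag{3}$$
where $C$ depends only on $D$ and the number of actions. We also use the perturbed regret
$$e_i(x)=\max_{y\in\Delta^i}\{y\cdot u^i(x)+\tau v^i(y)\}-x^i\cdot u^i(x)-\tau v^i(x^i),$$
which is at most $2(D+1)+\tau\bar v$.

**Lemma 2.** *Along a solution of (2), for $t>0$, put $J_i=(u^i(x)+\tau\nabla v^i(x^i))\cdot\dot x^i$. Then $J_i\ge\tau d_i^2$, $J_i\ge e_i\ge\tau d_i^2/2$, and*
$$\dot e_i=-J_i+\sum_{j\sim i}\dot x^i\cdot A^{ij}\dot x^j.\tag{4}$$

**Proof.** Smooth best responses are interior, so $x^i(t)$ is interior for $t>0$. Write $b=\beta^i_\tau(u^i(x))$. The first-order condition at $b$ gives
$$J_i=\tau(\nabla v^i(x^i)-\nabla v^i(b))\cdot(b-x^i)\ge\tau d_i^2.$$
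Concavity of $y\mapsto y\cdot u^i+\tau v^i(y)$ gives $e_i\le J_i$, and its strong concavity gives $e_i\ge\tau d_i^2/2$. By the envelope theorem, $\dot e_i=(b-x^i)\cdot\dot u^i-J_i$, which is (4). $\square$

A *flow* is a real function on ordered pairs of neighbours with $P_{ij}=-P_{ji}$. Our constructions use the following form of Gale's (1957) theorem.

**Lemma 3.** *On a countable locally finite graph, let $c_{ij}=c_{ji}\ge0$ and $q_i\in\mathbb R$ satisfy $|\sum_{i\in B}q_i|\le\sum_{\partial B}c_{ij}$ for every finite $B$. Then there is a flow with $|P_{ij}|\le c_{ij}$ and $\sum_jP_{ij}=q_i$ for all $i$.*

**Proof.** For finite graphs this is Gale's theorem. Given a finite set $U$, merge its complement into one vertex with demand $-\sum_Uq_i$. The finite case gives a flow with the required sums on $U$. Let $U$ increase to the whole graph and take a pointwise convergent subsequence. $\square$

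Two conventions will be used in building examples with the Euclidean norm. First, for a player with $M$ actions, write a strategy as the centre of the simplex plus a tangent vector $\xi$. Fix a continuous concave $\vartheta$ on $[0,1]$ that is smooth on $(0,1]$, vanishes on $[1/(2M),1]$ and has $\vartheta'(0+)=\infty$. The *barrier* $\Theta(x)=\sum_a\vartheta(x_a)$ is concave, has infinite slope at the boundary, and vanishes when $\|\xi\|\le1/(2M)$.

Second, for odd $M$ we identify the tangent space isometrically with $\mathbb C^{(M-1)/2}$. Linear maps between tangent spaces are extended by zero on constant vectors. The transpose of multiplication by $K$ is multiplication by $\bar K$. The imaginary unit is written $\mathbf i$.

## 3. Fictitious play with exact best responses

In classical fictitious play each player chooses any best response to the empirical frequencies $\sigma_n$ of past play. This is a generalised weakened fictitious play in the sense of Leslie and Collins (2006), so the next example applies to that class.

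**Proposition 4.** *On every infinite $G$ there are a potential game and a zero-sum game, each having a fictitious play process for which some player $i$ satisfies*
$$\liminf_{n\to\infty}\frac1n\sum_{k\le n}R_i(\sigma_k)>0.$$

**Proof.** The graph contains an infinite path, whose vertices we label $0,1,2,\dots$. Give each player actions $\pm1$, use the $\ell^1$ norm, and set all payoffs off the path to zero. On the edge $\{k,k+1\}$, Player $k$ receives $a_ka_{k+1}$ and Player $k+1$ receives $s\,a_ka_{k+1}$. Here $s=1$ gives a potential game and $s=-1$ a zero-sum game.

Let $\mu_k$ be the empirical mean of Player $k$'s actions. Action $a$ is worth $a\mu_1$ to Player $0$, and $a(\mu_{k+1}+s\mu_{k-1})$ to Player $k\ge1$. In each round let Player $k+2$ play $-s$ times the action of Player $k$. Every Player $k\ge1$ is then always indifferent. We obtain a fictitious play process whatever Player 1 does, provided that Player 0 best responds.

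Let Player 1 play $(-1)^j$ in the rounds $4^j\le n<4^{j+1}$. At $n=y4^j$, with $1\le y\le4$,
$$(-1)^j\mu_1=1-\frac{8}{5y}+O(4^{-j}).$$
Player 0 thus switches to $(-1)^j$ at time $\frac85 4^j+O(1)$, which gives $(-1)^j\mu_0=1-64/(25y)+o(1)$ for $8/5\le y\le4$. For $2\le y\le5/2$ her regret $|\mu_1|-\mu_0\mu_1$ is at least $1/5-o(1)$. These rounds have positive lower density. $\square$

The example relies on indifferent players, who pass on a disturbance without damping it. Under smoothing, the inequality $J_i\ge\tau d_i^2$ attaches a cost to all movement. The next two sections determine when the rest of the network can keep meeting that cost.

## 4. Potential games

For finitely supported $f:V\to\mathbb R$, let $\mathcal E(f)=\sum_{\{i,j\}\in E}(f_i-f_j)^2$. By the Dirichlet principle, simple random walk on $G$ is recurrent if and only if the infimum of $\mathcal E(f)$ over such $f\ge0$ with $f_o=1$ is zero. This does not depend on $o$ (Lyons and Peres, 2016, Chapter 2).

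**Theorem 5.**

(a) *If $G$ is recurrent then, in potential games, for every $\tau>0$ and every player $i$, solutions of (2) satisfy*
$$\frac1T\int_0^Td_i(x(t))^2\,dt\to0\quad\text{uniformly as }T\to\infty.$$

(b) *For each $D$ there is a smoothing function on $4D+5$ actions, for the Euclidean norm, with the following property. If $G$ is transient and $0<\tau\le1/10$, then some potential game on $G$ has a solution of (2) along which, for every player $i$, the strategy $x^i(t)$ is periodic and $d_i(x(t))$ is a positive constant.*

### 4.1. Recurrent networks

**Proof of Theorem 5(a).** For finitely supported $f\ge0$, define the localised potential
$$\Phi(x)=\sum_if_i^2\,\big(h^i\cdot x^i+\tau v^i(x^i)\big)+\sum_{\{i,j\}\in E}f_if_j\,x^i\cdot A^{ij}x^j.$$
Since $A^{ji}=(A^{ij})^\top$, Lemma 2 gives
$$\begin{aligned}
\dot\Phi&=\sum_if_i^2J_i+\sum_if_i\sum_{j\sim i}(f_j-f_i)\,\dot x^i\cdot A^{ij}x^j\\
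&\ge\tau\sum_if_i^2d_i^2-\sum_if_id_i\sum_{j\sim i}|f_j-f_i|\\
&\ge\frac\tau2\sum_if_i^2d_i^2-\frac D\tau\,\mathcal E(f).
\end{aligned}$$
The last step uses $ab\le\tau a^2/2+b^2/(2\tau)$ and the Cauchy–Schwarz inequality. The range of $\Phi$ has length at most $(D+2+\tau\bar v)\sum_if_i^2$. Hence
$$\frac1T\int_0^T\sum_if_i^2d_i^2\,dt\le\frac{2D}{\tau^2}\,\mathcal E(f)+\frac{2(D+2+\tau\bar v)}{\tau T}\sum_if_i^2.\tag{5}$$
Choose $f$ equal to 1 at the given player and with $\mathcal E(f)$ small, and let $T\to\infty$. $\square$

Only the players in the support of $f$ need follow (2) for (5) to hold. The guarantee thus survives arbitrary behaviour in distant parts of the network.

On $\mathbb Z^2$, take $f_i=(1-\log(1+\ell(i))/\log L)^+$ with $L=T^{1/3}$. Then $\mathcal E(f)=O(1/\log L)$ and $\sum f_i^2=O(L^2)$, so for $\tau\le1$ every player satisfies
$$\frac1T\int_0^Td_i^2\,dt=O\Big(\frac1{\tau^2\log T}\Big).\tag{6}$$

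### 4.2. Transient networks

The solution in Theorem 5(b) resembles a train of gears. Player $i$'s strategy rotates at a frequency $\omega_i$, which uses up potential at a rate of order $\omega_i^2$. An edge with bounded payoffs can transmit potential at a rate of order $\omega_i$. We first show that transience allows supply to be matched to demand.

**Lemma 6.** *Let $G$ be transient and $\delta>0$. There are numbers $\omega_i\in(0,\delta]$, with $\omega_j/\omega_i\in\{D^{-1},1,D\}$ whenever $i\sim j$, and a flow $P$ such that*
$$\sum_jP_{ij}=\omega_i^2,\qquad|P_{ij}|\le\delta\max(\omega_i,\omega_j).$$

**Proof.** Let $g_i\in(0,\infty)$ be the expected number of visits to $o$ of the walk started at $i$. Then $\sum_{j\sim i}(g_j/g_i-1)\le0$, with strict inequality at $o$. We make the classical logarithmic substitution
$$\theta_{ij}=\log(g_i/g_j),\qquad a_i=\Big(\sum_{j\sim i}\theta_{ij}^2\Big)^{1/2}.$$
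We have $|\theta_{ij}|\le\log D$, so $a$ is bounded, and $a_o>0$. On this range $e^{-\theta}\ge1-\theta+\theta^2/(2D)$, whence $\sum_j\theta_{ij}\ge a_i^2/(2D)$. Since $\theta$ is a flow, summing over a finite set $B$ gives
$$\sum_{i\in B}a_i^2\le2D\sum_{(i,j)\in\partial B}a_i.\tag{7}$$

Put $\tilde a_i=\sup_kD^{-\operatorname{dist}(i,k)}a_k$. This function is positive and bounded, is at least $a_i$, and changes by a factor of at most $D$ along an edge. Let $B'$ be the set of vertices of $B$ with a neighbour outside $B$. A shortest path from $i\in B$ to a vertex outside $B$ meets $B'$, so
$$\tilde a_i^2\le\sum_{k\in B}D^{-2\operatorname{dist}(i,k)}a_k^2+\sum_{k\in B'}D^{-2\operatorname{dist}(i,k)}\tilde a_k^2.$$
For each $k$ we have $\sum_iD^{-2\operatorname{dist}(i,k)}\le\sum_nD^{-n}\le2$. Summing over $i\in B$, and using (7) and the boundedness of $\tilde a$, yields $\sum_B\tilde a_i^2\le C\sum_{\partial B}\tilde a_i$ with $C$ independent of $B$.

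Round $\tilde a_i$ up to an integer power $w_i$ of $D$. Neighbouring values have ratio $D^{-1}$, $1$ or $D$, and $\sum_Bw_i^2\le C'\sum_{\partial B}\max(w_i,w_j)$. Lemma 3 gives a flow $P'$ with $\sum_jP'_{ij}=w_i^2$ and $|P'_{ij}|\le C'\max(w_i,w_j)$. Take $\omega=\eta w$ and $P=\eta^2P'$ with $\eta$ small. $\square$

**Proof of Theorem 5(b).** *Step 1: the smoothing function.* With $M=4D+5$ actions the tangent space is $\mathbb C^{2D+2}$. Call its first two coordinates $z$ and $w$ the *main* coordinates, and the other $2D$ *auxiliary*.

Fix $r>0$ with $2r\sqrt{2D+2}<1/(2M)$. Let $\chi$ be smooth, compactly supported in $(0,\infty)$, and equal to 1 on $[r/2,2r]$. Define
$$v(x)=-\|\xi\|^2+\varepsilon\,\chi(|z|)\chi(|w|)\cos(\arg w-D\arg z)+\Theta(x).$$
For small $\varepsilon>0$, depending only on $D$, this is a smoothing function. Every player uses it.

Take $\omega$ and $P$ from Lemma 6, with $\delta$ small in terms of $D$. All implied constants below depend only on $D$.

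*Step 2: the payoffs needed to sustain a rotation.* To each coordinate $p$ of each player we shall assign a frequency $\nu_p$ and an amplitude $b_p\in\mathbb C$ with $|b_p|<2r$, and set
$$\xi_p(t)=\frac{b_pe^{\mathbf i\nu_pt}}{1+\mathbf i\nu_p},\qquad\text{so that}\qquad\xi_p+\dot\xi_p=b_pe^{\mathbf i\nu_pt}.$$
For Player $i$ we take $\nu_z=\omega_i$, $\nu_w=D\omega_i$, $b_z\in(r/2,2r)$ and $b_w=re^{\mathbf i\psi}$, where $b_z$ and $\psi$ are still to be chosen.

The path solves (2) if each player's payoff vector equals $-\tau\nabla v$ evaluated at $\xi+\dot\xi$. Write $U_p(t)$ for the coordinates of this required vector. At $\xi+\dot\xi$ the barrier vanishes and $\arg w-D\arg z=\psi$ for all $t$. Put $s=\varepsilon\sin\psi$. Differentiating $v$ in polar coordinates gives
$$U_p\bar\xi_p=\frac{\tau(2|b_p|^2+\mathbf i s_p)}{1-\mathbf i\nu_p},\tag{8}$$
where $s_z=-Ds$, $s_w=s$, and $s_p=0$ for auxiliary $p$.

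For an auxiliary coordinate, (8) equals $2\tau(1+\mathbf i\nu_p)|\xi_p|^2$. For a main coordinate we write it as $(1-\mathbf i\nu_p)H_p+\mathbf iN_p$, where
$$H_p=\tau\frac{2|b_p|^2-\nu_ps_p}{1+\nu_p^2},\qquad N_p=\tau\frac{4\nu_p|b_p|^2+(1-\nu_p^2)s_p}{1+\nu_p^2}.\tag{9}$$

*Step 3: choosing the amplitudes.* Each end of an edge $\{i,j\}$ has exactly one main coordinate of frequency $\max(\omega_i,\omega_j)$. Attach the edge to these two coordinates, and put
$$t_{ij}=4\tau(1+D^2)r^2\,\frac{P_{ij}}{\max(\omega_i,\omega_j)}=O(\tau\delta).$$
Fix a player $i$ and write $\omega=\omega_i$. Let $T_z$ and $T_w$ be the sums of $t_{ij}$ over the edges attached to her coordinates $z$ and $w$. By Lemma 6,
$$T_z+DT_w=4\tau(1+D^2)r^2\omega.\tag{10}$$

We now solve $N_w=T_w$ and $N_z=T_z$. By (9), the first equation is
$$s=\frac{(1+D^2\omega^2)T_w/\tau-4D\omega r^2}{1-D^2\omega^2}=\frac{T_w}\tau-4D\omega r^2+O(\omega^2).$$
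This is $O(\delta)$, so it equals $\varepsilon\sin\psi$ for some $\psi$. The second equation is
$$4\omega b_z^2=(1+\omega^2)\frac{T_z}\tau+D(1-\omega^2)s=4\omega r^2+O(\omega^2),$$
where the last equality uses (10). It has a solution $b_z=r+O(\delta)$. It follows that $H_p=2\tau r^2(1+O(\delta))>0$ for both main coordinates.

Next give each main coordinate $p$ its own auxiliary coordinate $q$, belonging to some neighbour. This is possible because no player is asked for more than $2D$ of them. Set $\nu_q=\nu_p$ and choose $b_q>0$ so that $2\tau|\xi_q|^2=H_p$. Then $b_q=r+O(\delta)$ and $U_q\bar\xi_q=(1+\mathbf i\nu_p)H_p$. Unused auxiliary coordinates get amplitude zero, and require $U_q=0$.

*Step 4: the game.* Take $h=0$. Suppose that $p$ and $q$ are non-zero coordinates of neighbours $i$ and $j$, with the same frequency. For $c\in\mathbb C$, the number $K=c/(\xi_q\bar\xi_p)$ does not depend on $t$. A *link of value $c$* from $q$ to $p$ adds to $A^{ij}$ the map that multiplies coordinate $q$ by $K$ and places the result in coordinate $p$, and adds the transposed map to $A^{ji}$. It contributes $c$ to $u^i_p\bar\xi_p$ and $\bar c$ to $u^j_q\bar\xi_q$.

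On each edge $\{i,j\}$, put one link between the attached coordinates, with value $\mathbf it_{ij}$ as seen from $i$. Its conjugate is $\mathbf it_{ji}$, so the two ends agree. Also put a link of value $(1-\mathbf i\nu_p)H_p$ to each main coordinate $p$ from its auxiliary coordinate.

By Step 3, the contributions add up to (8) at every non-zero coordinate. Zero coordinates receive nothing. The payoff vectors are therefore the required ones, and the path solves (2).

Each edge carries one link with $|K|=O(\tau\delta)$ and at most four with $|K|=2\tau(1+O(\delta))$. For $\tau\le1/10$ and small $\delta$, every $A^{ij}$ thus has norm at most 1, and we have a potential game as in Definition 1. Finally, each player's frequencies are commensurable, and $d_i^2=\sum_p\nu_p^2|\xi_p|^2$ is a positive constant. $\square$

## 5. Zero-sum games

In a zero-sum game the two terms of (4) that belong to an edge cancel. Hence, for every finite $B$,
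$$\frac d{dt}\sum_{i\in B}e_i\le-\sum_{i\in B}J_i+\sum_{\partial B}d_id_j.\tag{11}$$
The boundary term is now quadratic in the speeds $d_i$, whereas for potential games it was linear. This leads to a different threshold.

**Definition 7.** The *critical temperature* $\kappa(G)$ is the supremum of those $c\ge0$ for which some bounded function $m:V\to[0,\infty)$, not identically zero, satisfies
$$c\sum_{i\in B}m_i^2\le\sum_{\partial B}m_im_j\qquad\text{for every finite }B.\tag{12}$$

### 5.1. The critical temperature

**Theorem 8.**

(a) *If $\tau>\kappa(G)$, every zero-sum game on $G$ has a unique $\tau$-equilibrium $x_*$. For each player $i$, solutions of (2) satisfy $d_i(x(t))\to0$ and $x^i(t)\to x^i_*$ uniformly. The convergence is also uniform for $\tau$ in a compact subset of $(\kappa(G),\infty)$.*

(b) *If $0<\tau<\kappa(G)$ then, in the logit case, there is a zero-sum game with two actions per player in which the solution of (2) fails to converge for a residual set of initial conditions in $X$.*

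(c) *If $0<\tau<\kappa(G)$ then, for the Euclidean norm and a fixed smoothing function on three actions, there is a zero-sum game in which (2) has a non-constant periodic solution.*

We make no claim about $\tau=\kappa(G)$.

**Proof.** (a) Choose $\eta\in(0,1)$ and $c$ with $\kappa(G)<c\le(1-\eta)\tau$ for all the temperatures considered. Put
$$m_i(t)^2=\int_0^te^{-\eta(t-s)}d_i(x(s))^2\,ds\le4/\eta.$$
Lemma 2 gives $J_i\ge\eta e_i+cd_i^2$. Integrating (11) and applying the Cauchy–Schwarz inequality, we obtain
$$\sum_Be_i(x(t))+c\sum_Bm_i(t)^2\le e^{-\eta t}\sum_Be_i(x(0))+\sum_{\partial B}m_i(t)m_j(t).\tag{13}$$

Take any sequence of games, smoothing functions, temperatures and solutions, together with times $t_k\to\infty$. By (13), every pointwise limit point of $m(t_k)$ is bounded and satisfies (12). Since $c>\kappa(G)$, it is zero. Thus $m_i(t)\to0$ uniformly for each $i$. Taking $B=\{i\}$ in (13) shows that $e_i$, and hence $d_i$, tends to zero uniformly. In particular, any limit point of a solution is a $\tau$-equilibrium, so one exists.

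Let $y$ be a $\tau$-equilibrium and $x$ any profile, and put $n_i=\|x^i-y^i\|$. Apply (1) to $u^i(x)$ and $u^i(y)$, replace $\beta^i_\tau(u^i(x))$ by $x^i$ at a cost of at most $Cd_i(x)$, and sum over $B$. The interior edges cancel, leaving
$$\tau\sum_Bn_i^2\le\sum_{\partial B}n_in_j+C\sum_Bd_i(x).\tag{14}$$
If $x$ is also a $\tau$-equilibrium, this forces $n=0$. Applying the preceding limit argument to (14), with $x=x(t_k)$, proves uniform convergence to $x_*$.

(b) Choose $c>\tau$ and $m$ satisfying (12), and take the reference player $o$ to have $m_o>0$. Since (12) is homogeneous, we may scale $m$ so that $m_i\le1/(12D)$ and $\tau m_i\operatorname{artanh}m_i\le cm_i^2$ for all $i$. By Lemma 3 there is a flow with
$$|P_{ij}|\le m_im_j,\qquad\sum_jP_{ij}=\tau m_i\operatorname{artanh}m_i.$$
Put $K_{ij}=P_{ij}/(m_im_j)$, with $0/0=0$. Give each player actions $\pm1$, and let Player $i$ receive $\sum_jK_{ij}a_ia_j$. This is a zero-sum game. In terms of mean actions $\mu_i$, its $\tau$-equilibria are the solutions of
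$$\tau\operatorname{artanh}\mu_i=\sum_jK_{ij}\mu_j.$$
Thus $\mu=m$ and $\mu=-m$ define two $\tau$-equilibria $x_+$ and $x_-$.

Suppose that $x(0)$ differs from $x_+$ at finitely many players. Then $x(t)-x_+$ and $(d_i)$ are bounded in $\ell^2$ on bounded time intervals. The boundary term in the integrated form of (11) therefore vanishes as $B$ increases to $V$, and
$$\sum_ie_i(x(t))\le e^{-t}\sum_ie_i(x(0))<\infty.$$
Hence $\dot x$ decays exponentially in $\ell^2$, and $x(t)$ converges to a $\tau$-equilibrium at finite $\ell^2$ distance from $x_+$. Letting $B$ increase to $V$ in (14) shows that this limit is $x_+$. The same argument applies to $x_-$.

The initial conditions attracted to $x_+$, and those attracted to $x_-$, are therefore both dense in $X$. For each integer $k$ and each sign, the set
$$\{x(0):\ \pm\mu_o(t)>m_o/2\text{ for some }t>k\}$$
is consequently open and dense. The intersection of these sets is residual, and is dense by Baire's theorem. On it $\mu_o(t)$ does not converge.

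(c) Keep $c$ and $m$. Lemma 3 gives a flow with $\sum_jP_{ij}=\tau m_i^2$ and $|P_{ij}|\le(\tau/c)m_im_j$.

We also need a symmetric function with the same sums. Form the graph on $V\times\{0,1\}$ in which $(i,0)$ is joined to $(j,1)$, with capacity $m_im_j$, whenever $i\sim j$. Put demand $\tau m_i^2$ at $(i,0)$ and $-\tau m_i^2$ at $(i,1)$. A finite set with projection $B$ has total demand at most $\tau\sum_Bm_i^2$ in absolute value, and its boundary contains a lift of each edge of $\partial B$. Lemma 3 therefore gives numbers $F_{ij}$ with $|F_{ij}|\le m_im_j$ and $\sum_jF_{ij}=\sum_jF_{ji}=\tau m_i^2$. Put $Y_{ij}=(F_{ij}+F_{ji})/2$.

With three actions the tangent space is $\mathbb C$. Take $v=-\|\xi\|^2/2+\Theta$ and $h=0$, and let $A^{ij}$ be multiplication by
$$K_{ij}=\frac{P_{ij}+\mathbf i\omega Y_{ij}}{m_im_j},\qquad\omega=\sqrt{1-\tau^2/c^2}.$$
Then $|K_{ij}|\le1$ and $K_{ji}=-\bar K_{ij}$, so the game is zero-sum. Along $\xi^i(t)=m_ie^{\mathbf i\omega t}$ we have $u^i=\tau(1+\mathbf i\omega)\xi^i=\tau(\xi^i+\dot\xi^i)$. The barrier vanishes near $\xi^i+\dot\xi^i$, so this path solves (2). $\square$

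The obstruction in part (b) applies to other learning rules as well. Call a rule *local* if, for each $n$, there is a radius $L(n)$ such that the law of a player's strategy $\pi^i_n$ in round $n$ depends only on the payoffs of players within distance $L(n)$ of her. Rules that use only own rewards and observations of neighbours, or messages from them, are local.

**Corollary 9.** *In the logit case with $0<\tau<\kappa(G)$, there are a player $o$ and $\delta>0$ with the following property. For every local rule and every $n$, some zero-sum game on a finite subgraph of $G$ has $\mathbb E\|\pi^o_n-x^o_*\|\ge\delta$, where $x_*$ is its unique $\tau$-equilibrium.*

**Proof.** Restrict the game of Theorem 8(b) to the ball of radius $L(n)+1$ about $o$. Freeze the other players at $x_+$ or at $x_-$, and absorb their effect into the terms $h^i$, whose entries are then at most $D\sup_im_i\le1$.

A finite graph has critical temperature zero, as one sees by taking $B=V$. The two games therefore have unique $\tau$-equilibria, which are the restrictions of $x_+$ and $x_-$. These are at distance $2m_o$ at Player $o$, whereas $\pi^o_n$ has the same law in both games. Take $\delta=m_o$. $\square$

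### 5.2. Growth, lattices and trees

Let $\gamma=\limsup_n|\{i:\ell(i)\le n\}|^{1/n}$ be the growth rate of $G$, so that subexponential growth means $\gamma=1$. Let $\varrho\le D$ be the norm of the adjacency operator on $\ell^2(V)$.

**Proposition 10.** *Every $G$ satisfies*
$$\kappa(G)\le\frac\varrho2\big(\gamma^{1/2}-\gamma^{-1/2}\big).$$
*If $G$ is vertex-transitive then also $\kappa(G)\ge\gamma^{1/2}-\gamma^{-1/2}$, so that $\kappa(G)=0$ if and only if $\gamma=1$. The $D$-regular tree has $\kappa(G)=D-2$.*

**Proof.** For $\lambda>\gamma$ put $w_i=\lambda^{-\ell(i)}$, which is summable, and $c_\lambda=\frac\varrho2(\lambda^{1/2}-\lambda^{-1/2})$. On each edge $|w_i-w_j|\le(\lambda^{1/2}-\lambda^{-1/2})\sqrt{w_iw_j}$. So every bounded $m\ge0$ satisfies
$$\sum_{\{i,j\}\in E}|w_i-w_j|\,m_im_j\le c_\lambda\sum_iw_im_i^2.\tag{15}$$
If $m$ satisfies (12), apply (12) to $B=\{i:w_i>s\}$ and integrate over $s>0$. This shows that the left side of (15) is at least $c\sum_iw_im_i^2$. Hence $c\le c_\lambda$, and the upper bound follows as $\lambda\downarrow\gamma$.

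Now let $G$ be vertex-transitive and $1<\lambda<\gamma$. We use a variant of the argument of Lyons (1995). Direct edges away from $o$, discard those with $\ell(i)=\ell(j)$, and give vertex $i$ capacity $\lambda^{-\ell(i)}$. Let $s_n$ be the size of a sphere of radius $n$.

Suppose that a set $\Pi$ of total capacity less than 1, lying in the ball of radius $N$, meets every directed path from $o$ to the sphere of radius $N$. Then $o\notin\Pi$, and transitivity gives $s_n\le\sum_{i\in\Pi}s_{n-\ell(i)}$ for $n\ge N$. By induction $s_n=O(\lambda^n)$, contradicting $\lambda<\gamma$.

The max-flow min-cut theorem and a limit in $N$ now give a unit flow $\theta_{ij}\ge0$ from $o$ to infinity along directed edges, with throughput $\theta_i\le\lambda^{-\ell(i)}$ at each vertex. Put $m_i^2=\lambda^{\ell(i)}\theta_i\le1$, and put $P_{ij}=-P_{ji}=\lambda^{\ell(j)}\theta_{ij}$ on each edge directed from $i$ to $j$. Then $\sum_jP_{ij}\ge(\lambda-1)m_i^2$ at every vertex, and on each directed edge
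$$0\le P_{ij}\le\min(\lambda m_i^2,m_j^2)\le\lambda^{1/2}m_im_j.$$
Summing over $B$ gives (12) with $c=\lambda^{1/2}-\lambda^{-1/2}$. Let $\lambda\uparrow\gamma$.

The $D$-regular tree has $\gamma=D-1$ and $\varrho=2\sqrt{D-1}$ (Lyons and Peres, 2016, Chapter 6), so the upper bound is $D-2$. Since $|\partial B|\ge(D-2)|B|$, it is attained by $m\equiv1$. $\square$

The same weights give a rate of convergence when $\gamma=1$. Take $\lambda=1+\tau/D$, so that $c_\lambda\le\tau/2$. Multiply (4) by $w_i$, use $J_i\ge(e_i+\tau d_i^2)/2$, and sum. By (15) with $m=d$, the sum $\sum_iw_ie_i$ decays at rate at least $1/2$, and therefore
$$e_o(x(t))\le(2D+2+\tau\bar v)\,e^{-t/2}\sum_i(1+\tau/D)^{-\ell(i)}.\tag{16}$$
On $\mathbb Z^k$ with $\tau\le1$, this is $O(\tau^{-k}e^{-t/2})$ for every player. Thus on $\mathbb Z^3$ the dynamics converge exponentially in every zero-sum game, although they can cycle for ever in a potential game.

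## 6. An actor–critic process

We now let the temperature tend to zero and withdraw the players' knowledge of the game. We consider two settings:

* **(Z)** zero-sum games on a graph with $\kappa(G)=0$;
* **(P)** potential games on a recurrent graph.

By Theorem 8(a) and by (5), there is in each setting a non-increasing function $T:(0,1]\to[1,\infty)$, independent of the game, with the following property. For every solution of (2) at temperature $\tau$, every player with $\ell(i)\le1/\tau$, and every $t\ge T(\tau)$,
$$d_i(x(t))\le\tau\ \text{ in (Z)},\qquad\frac1t\int_0^td_i(x(s))\,ds\le\tau\ \text{ in (P)}.\tag{17}$$

Call a non-increasing sequence $\tau_n\to0$ in $(0,1]$ *slow* if
$$\frac1{\tau_{n+1}}-\frac1{\tau_n}=O(1/n)\qquad\text{and}\qquad\frac{T(\tau_n)}{\tau_n}=o(\log n).$$
Slow sequences exist, since the temperature can be held constant for as long as required. By (16), one may take $\tau_n=(\log n)^{-1/2}$ for large $n$ in (Z) on every $\mathbb Z^k$. By (6), one may take $\tau_n=(\log\log n)^{-1/5}$ in (P) on $\mathbb Z^2$.

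Fix $0<\rho_\lambda<\rho_\alpha<1$, and put $\alpha_n=(n+1)^{-\rho_\alpha}$ and $\lambda_n=(n+1)^{-\rho_\lambda}$. The following is the process of Leslie and Collins (2006), except that the temperature and the critic's step size are deterministic.

**Definition 11.** In the *actor–critic process*, the players independently draw actions $a^i_n$ from $\pi^i_n$. Player $i$ observes only her reward $r^i_n=h^i(a^i_n)+\sum_{j\sim i}A^{ij}(a^i_n,a^j_n)$, and updates
$$\begin{aligned}
\pi^i_{n+1}&=\pi^i_n+\alpha_n\big(\beta^i_{\tau_n}(Q^i_n)-\pi^i_n\big),\\
Q^i_{n+1}(a)&=Q^i_n(a)+\lambda_n\mathbb I_{\{a^i_n=a\}}\big(r^i_n-Q^i_n(a)\big).
\end{aligned}$$
Here $\beta^i_\tau$ is the logit response, $\pi_1$ is arbitrary, and $|Q^i_1(a)|\le D+1$.

We also treat *stochastic fictitious play* with the same steps $\alpha_n$ and any smoothing functions. There $\pi_n$ is the profile of beliefs, $a^i_n$ is drawn from $\beta^i_{\tau_n}(u^i(\pi_n))$, and $\pi^i_n$ moves a fraction $\alpha_n$ of the way towards $a^i_n$.

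**Lemma 12.** *Let $\tau_n$ be slow and $0<c<\min(\rho_\alpha-\rho_\lambda,\rho_\lambda/2)$. In the actor–critic process, for each integer $q\ge1$,*
$$\mathbb E\big[(Q^i_n(a)-u^i_a(\pi_n))^{2q}\big]\le C_qn^{-2qc},$$
*where $C_q$ does not depend on the game, the initial condition, $i$ or $a$.*

**Proof.** The estimates remain in $[-D-1,D+1]$. With $M$ actions, each logit probability up to time $n$ is therefore at least $M^{-1}e^{-2(D+1)/\tau_n}$. Since $\alpha_1>1/2$, for $n\ge2$ we have $\pi^i_n(a)\ge p_n$, where $p_n$ is half of this bound. Slowness gives $p_n=n^{-o(1)}$.

Write $Z_n=Q^i_n(a)-u^i_a(\pi_n)$. The increment $Z_{n+1}-Z_n$ is $O(\lambda_n)$, and its conditional mean is $-\lambda_n\pi^i_n(a)Z_n+O(\alpha_n)$. Hence
$$\mathbb E[Z_{n+1}^{2q}\mid\mathcal F_n]\le(1-2\lambda_np_n)Z_n^{2q}+C_q\big(\alpha_n|Z_n|^{2q-1}+\lambda_n^2Z_n^{2q-2}+\lambda_n^{2q}\big).$$
By the choice of $c$, both $\alpha_nn^c$ and $\lambda_n^2n^{2c}$ are $o(\lambda_np_n)$. Treating $|Z_n|\ge n^{-c}$ and $|Z_n|<n^{-c}$ separately, we see that the last term is at most $\lambda_np_n(Z_n^{2q}+n^{-2qc})$ for large $n$. Thus
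$$\mathbb EZ_{n+1}^{2q}\le(1-\lambda_np_n)\,\mathbb EZ_n^{2q}+\lambda_np_nn^{-2qc}.$$
Since $n\lambda_np_n\to\infty$, the result follows by induction. $\square$

**Theorem 13.** *Let $\tau_n$ be slow, and let $\pi_n$ follow the actor–critic process or stochastic fictitious play. With probability 1, every player $i$ satisfies*
$$R_i(\pi_n)\to0\ \text{ in (Z)},\qquad\frac1n\sum_{k\le n}R_i(\pi_k)\to0\ \text{ in (P)}.$$
*In (Z) it follows that $\pi_n$ converges to the set of Nash equilibria in the product topology. In both settings, for each $i$, the expectations of the displayed quantities tend to zero uniformly.*

**Proof.** Both processes have the form
$$\pi^i_{n+1}=\pi^i_n+\alpha_n\big(\beta^i_{\tau_n}(u^i(\pi_n))-\pi^i_n+M^i_{n+1}+\zeta^i_n\big),$$
where the $M^i_n$ are bounded martingale differences. For stochastic fictitious play $\zeta=0$. For the actor–critic process $M=0$, and (1) and Lemma 12 give $\sup_i\|\zeta^i_n\|_{L^p}\le C_pn^{-c/2}$ for every $p$.

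For large $n$, let $n'$ be the largest index with $\sum_{k=n'}^{n-1}\alpha_k\ge T(\tau_n)$. This sum is at most $T(\tau_n)+1$, and $n-n'=O(n^{\rho_\alpha}\log n)$. Let $y$ solve (2) at temperature $\tau_n$, with $y(0)=\pi_{n'}$. For $n'\le k\le n$, put
$$t_k=\sum_{j=n'}^{k-1}\alpha_j,\qquad\delta_k=\sup_i\|\pi^i_k-y^i(t_k)\|_{L^p}.$$

We compare the increments of $\pi$ and $y$. The vector field has Lipschitz constant $C/\tau_n$ and involves at most $D+1$ players in each coordinate. The response $\beta_\tau(u)=\beta_1(u/\tau)$ is Lipschitz in $1/\tau$. Applying Burkholder's inequality to the martingale term, we obtain
$$\begin{aligned}
\delta_k\le{}&\frac C{\tau_n}\sum_{j=n'}^{k-1}\alpha_j\delta_j+C_p\Big(\sum_{j=n'}^{n-1}\alpha_j^2\Big)^{1/2}\\
&+C_p\sum_{j=n'}^{n-1}\alpha_j\Big(\frac{\alpha_j}{\tau_n}+\frac1{\tau_n}-\frac1{\tau_j}+j^{-c/2}\Big).
\end{aligned}$$
The last two terms are at most $C_pn^{-2c'}$, for some $c'>0$ independent of $p$. By Gronwall's inequality and slowness,
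$$\delta_k\le C_pn^{-2c'}\exp\big(C(T(\tau_n)+1)/\tau_n\big)\le C'_pn^{-c'}.$$
Take $p$ large. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, every $i$ satisfies
$$\max_{n'\le k\le n}\|\pi^i_k-y^i(t_k)\|\to0.$$

The regret $R_i$ is Lipschitz in the strategies of $i$ and her neighbours, with a constant independent of the temperature. In (Z), (3) and (17) give $R_i(y(t_n))=O(\tau_n)$, and so $R_i(\pi_n)\to0$. Every limit point of $\pi_n$ in $X$ is then a Nash equilibrium.

In (P), the same estimates show that the $\alpha_k$-weighted average of $R_i(\pi_k)$ over $n'\le k<n$ tends to zero. Since $\alpha_{n'}/\alpha_n\to1$, so does the unweighted average. Working backwards from $n$, divide $\{1,\dots,n-1\}$ into such windows, stopping on first passing below a fixed large index. This proves the claim about time averages.

None of the bounds depends on the game or the initial condition, which gives the assertion about expectations. $\square$

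In particular, on any finite part of a lattice $\mathbb Z^k$, a player in a zero-sum game who sees only her own rewards has small expected regret after a number of rounds that does not depend on how many others are playing.
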